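\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathds{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ind}[1]{\mathds{1}[#1]}
\newcommand{\set}[1]{\widetilde{#1}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Mor}[1]{\mathcal{M}_{#1}}
\newcommand{\Term}{\mathcal{T}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\un}[1]{{\textstyle\bigcup}#1}
\DeclareMathOperator{\An}{An}

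\title{Abstract Graphical Models on Mixed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Variables form a Markov random field for an undirected graph exactly when the disconnected atoms of their information diagram vanish.
  Lang, de Mulatier, Quax, and Forr\'e proved this for all functions $F$ that satisfy the chain rule with respect to a monoid action.
  They left open the case of Bayesian networks and the case of functions without an action.
  We settle both with one theorem.

  To each graph on $n$ vertices with undirected, directed, and bidirected edges, possibly with directed cycles, we attach $2^n-1$ regions of the diagram, called cells, and we define when a cell is connected.
  Let $F$ be any normalized function with values in an abelian group.
  We prove that the global Markov property, for the usual common extension of d-, m-, and c-separation, holds if and only if all disconnected cells vanish.
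  The values of the cells are free coordinates of the diagram, so none of these equations is a linear consequence of the others.
  We also show that the list is complete for Shannon entropy: every linear identity between joint entropies that holds for all finite-valued distributions of the model is a combination of its equations.
\end{abstract}

\section{Introduction}

Hu's theorem represents entropy, mutual information, and their higher-order relatives as the values of a signed measure on a Venn diagram~\cite{Hu1962,Yeung1991}.
The atoms of this diagram are indexed by nonempty sets of variables.
Extending a result on Markov chains~\cite{Kawabata1992}, Yeung, Lee, and Ye~\cite{Yeung2002} showed that random variables form a Markov random field precisely when the atoms of all disconnected vertex sets vanish.
Chan, Chen, and Yeung~\cite{Chan2020} developed this theory for polymatroids.
Lang, de Mulatier, Quax, and Forr\'e~\cite{AMRF} proved the characterization for every function $F$ from a commutative, idempotent monoid to an abelian group that obeys the chain rule with respect to an action of the monoid.

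Their theorem has two restrictions, both raised as open questions in~\cite[Section 6.2]{AMRF}.
It needs the action, which is not available for Kolmogorov complexity or for the divergence between two fixed distributions.
It also needs the graph to be undirected.
The second restriction cannot be lifted by choosing a different set of atoms: for the Bayesian network $1\to3\leftarrow2$, no atom of the Shannon diagram is forced to vanish.

Other information criteria are known for directed models.
A single equation characterizes Bayesian networks for Shannon entropy~\cite{Studeny2005}, for submodular information functions~\cite{Steudel2010}, and for von Neumann entropy~\cite{LauritzenZwiernik}.
Criteria of this type also exist for acyclic graphs with directed and bidirected edges~\cite{Andrews2022,HuEvans}.
They rest on the fact that a sum of nonnegative terms is zero only if each term is.
Hence they do not apply to general $F$, and they do not list the independent relations that a graph imposes on the diagram.

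In this work we remove both restrictions.
We allow graphs with undirected, directed, and bidirected edges, with no acyclicity condition.
We replace the atoms by certain unions of atoms, called \emph{cells}, and prove that the global Markov property is equivalent to the vanishing of all \emph{disconnected} cells (Theorem~\ref{thm:main}).
The only assumption on $F$ is that it sends the trivial variable to zero.
For a directed acyclic graph, the criterion reads
\begin{equation}\label{eq:dag}
  F\big(X_{w_1};\dots;X_{w_k}\mid X_{\An(W)\setminus W}\big)=0
\end{equation}
for every set $W=\{w_1,\dots,w_k\}$ that is disconnected in the moral graph of its ancestral closure $\An(W)$.

We then show that the criterion is exact for Shannon entropy.
The entropy vectors of the finite-valued distributions in the model span the whole space defined by these equations (Theorem~\ref{thm:complete}).
The dimension of this span is therefore the number of connected cells.
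For a directed acyclic graph, this number is also the dimension of the deformation cone of the DAG associahedron from~\cite{Mohammadi2018}.

\subsection*{Notation}

Throughout, $V=[n]=\{1,\dots,n\}$.
For elements $X_i$ of a commutative monoid, $X_S$ is the product of the $X_i$ with $i\in S$.
The union of a family $\Rf$ of sets is $\un{\Rf}$, and $\ind{\,\cdot\,}$ is the indicator of a statement.
A vertex set is \emph{connected in} an undirected graph if it is empty or induces a connected subgraph.
Random variables take finitely many values, and $I$ denotes Shannon entropy in bits.

\section{Background and Outline}\label{sec:background}

This section contains all definitions needed for the main results.
Section~\ref{sec:diagrams} sets up $F$-diagrams, and Section~\ref{sec:graphs} fixes the terminology for mixed graphs.
We recall the undirected theorem in Section~\ref{sec:known}, state our results in Section~\ref{sec:results}, and describe the plan of the proofs in Section~\ref{sec:plan}.

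\subsection{\texorpdfstring{$F$}{F}-Diagrams without a Monoid Action}\label{sec:diagrams}

Let $M$ be a commutative, idempotent monoid and $G$ an abelian group.
Let $F\colon M\to G$ be any function that is \emph{normalized}, meaning $F(\one)=0$.
For $k\ge1$ and $Y_1,\dots,Y_k,Z\in M$, put
\begin{equation}\label{eq:terms}
  F(Y_1;\dots;Y_k\mid Z)\coloneqq-\sum_{J\subseteq[k]}(-1)^{|J|}F(ZY_J).
\end{equation}
We omit $Z$ when $Z=\one$.
For $F=I$, these terms are conditional entropy, mutual information, and interaction information.
If $M$ acts additively on $G$ and the chain rule $F(XY)=F(X)+X.F(Y)$ holds, then $F$ is normalized, and induction on $k$ identifies~\eqref{eq:terms} with the term $Z.F(Y_1;\dots;Y_k)$ of~\cite{AMRF}.
The action-free functions $K$ of~\cite[Section 6.2]{AMRF} are covered by taking $F=K(\,\cdot\mid\one)$.

Fix $X_1,\dots,X_n\in M$.
Their \emph{set function} is $f(S)\coloneqq F(X_S)$.
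Every $f\colon2^V\to G$ with $f(\emptyset)=0$ arises in this way, from $M=(2^V,\cup)$.
For $Y\subseteq V$, define the integer-valued function
\[
  z_Y(S)\coloneqq\ind{S\cap Y=\emptyset},\qquad\text{so that}\qquad z_Yz_{Y'}=z_{Y\cup Y'}.
\]
By M\"obius inversion, every function $f\colon2^V\to G$ has a unique expansion
\begin{equation}\label{eq:mobius}
  f=\sum_{Y\subseteq V}c_Y(f)\,z_Y,\qquad c_Y(f)=\sum_{T\subseteq Y}(-1)^{|T|}f\big((V\setminus Y)\cup T\big).
\end{equation}

The diagram has one \emph{atom} $p_Y$ for each nonempty $Y\subseteq V$.
The variable $X_S$ is drawn as the region $\set{X}_S\coloneqq\{p_Y\mid Y\cap S\neq\emptyset\}$.
Let $\set{F}$ be the $G$-valued measure with $\set{F}(p_Y)\coloneqq-c_Y(f)$.
Substituting~\eqref{eq:mobius} into~\eqref{eq:terms} gives Hu's theorem in the action-free form of~\cite{Lang2025}:
\begin{equation}\label{eq:hu}
  F\big(X_{L_1};\dots;X_{L_k}\mid X_C\big)=\set{F}\Big(\bigcap_{j=1}^k\set{X}_{L_j}\setminus\set{X}_C\Big).
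\end{equation}

\subsection{Mixed Graph Terminology}\label{sec:graphs}

A \emph{mixed graph} $\Gr$ on $V$ has three kinds of edges between distinct vertices: \emph{lines} $u-v$, \emph{arrows} $u\to v$, and \emph{arcs} $u\leftrightarrow v$.
Two vertices may be joined by several edges, and all cycles are allowed.

A \emph{walk} may repeat vertices and edges, and may traverse arrows in either direction.
A \emph{position} is an occurrence of a vertex on a walk.
Cutting a walk at all of its arrows and arcs splits it into \emph{sections}, each consisting of a single position or of positions joined by lines.
The first and last sections are the \emph{end sections}, and the others are \emph{inner}.
An inner section is a \emph{collider} if both neighboring edges have an arrowhead at it.
Every other section, including the end sections, is a \emph{non-collider}.

\begin{definition}[Separation~\cite{LauritzenSadeghi}]\label{def:separation}
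  A section is \emph{open} given $C\subseteq V$ if it is a collider that meets $C$ or a non-collider that avoids $C$.
  For pairwise disjoint $A,B,C\subseteq V$, we say that $C$ \emph{separates} $A$ from $B$ if every walk from $A$ to $B$ has a section that is not open given $C$.
\end{definition}

This criterion specializes to ordinary separation in undirected graphs, to d-separation, to m-separation, and to c-separation in LWF chain graphs~\cite{LauritzenSadeghi}.
The full class of mixed graphs, which can model feedback, confounding, and selection, is studied in~\cite{MeekSadeghi}.

\begin{definition}[Global Markov Property]\label{def:markov}
  A function $f\colon2^V\to G$ is \emph{Markov} for $\Gr$ if
  \begin{equation}\label{eq:markov}
    f(A\cup C)+f(B\cup C)=f(A\cup B\cup C)+f(C)
  \end{equation}
  whenever $C$ separates $A$ from $B$.
  The elements $X_1,\dots,X_n$ are \emph{$F$-Markov} for $\Gr$ if their set function is Markov, that is, if $F(X_A;X_B\mid X_C)=0$ for all such triples.
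\end{definition}

Conditional mutual information vanishes exactly under conditional independence.
So random variables with a fixed distribution are $I$-Markov if and only if they have the usual probabilistic global Markov property.

A walk is \emph{forward} if it uses only lines and arrows, and traverses each arrow from tail to head.
Write $u\preceq v$ if there is a forward walk from $u$ to $v$.
This is a preorder, and we call its equivalence classes simply \emph{classes}.
Put
\[
  \An(S)\coloneqq\{u\in V\mid u\preceq s\text{ for some }s\in S\}.
\]
A set $U$ is \emph{anterior} if $\An(U)=U$.
Such a set is a union of classes.
The classes that are maximal within $U$ are its \emph{terminal classes}, and they form the family $\Term(U)$.
Three facts about anterior sets $U,U'$ are immediate:
\begin{itemize}
  \item deleting terminal classes from $U$ leaves an anterior set;
  \item a set $S\subseteq U$ has $\An(S)=U$ if and only if it meets every terminal class of $U$;
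  \item if $U\not\subseteq U'$, then some terminal class of $U$ is disjoint from $U'$.
\end{itemize}

\begin{definition}[Moral Graph]
  The \emph{moral graph} $\Mor{U}$ of an anterior set $U$ is the following undirected graph on $U$.
  Distinct vertices are adjacent if they are joined by a walk inside $U$ on which every position except the first and the last lies in a collider.
  We call such a walk a \emph{witness}.
\end{definition}

A single edge is a witness.
For a directed acyclic graph, $\Mor{U}$ is the familiar moral graph.
The definition directly gives:
\begin{itemize}
  \item[(M1)] if $U\subseteq U'$, then $\Mor{U}$ is a subgraph of $\Mor{U'}$;
  \item[(M2)] every class contained in $U$ is connected in $\Mor{U}$.
\end{itemize}

\subsection{The Characterization for Undirected Graphs}\label{sec:known}

In this terminology, the main theorem of~\cite{AMRF} is as follows.

\begin{theorem}[{\cite[Theorem 2.21]{AMRF}}]\label{thm:known}
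  Assume that $\Gr$ has only lines, that $M$ acts additively on $G$, and that $F$ satisfies the chain rule.
  Then $X_1,\dots,X_n$ are $F$-Markov for $\Gr$ if and only if $\set{F}(p_W)=0$ for every $W$ that is not connected in $\Gr$.
\end{theorem}

No statement about single atoms can do the same for the Shannon diagrams of $1\to3\leftarrow2$.
Three independent fair bits are Markov for this graph, and they give the value $1$ to $p_1,p_2,p_3$.
Two independent fair bits together with their sum modulo $2$ are also Markov for it.
They give the value $1$ to $p_{12},p_{13},p_{23}$ and the value $-1$ to $p_{123}$.

\subsection{An Outline of the Results}\label{sec:results}

The following regions take over the role of the atoms.

\begin{definition}[Connected and Disconnected Cells]\label{def:cells}
  Let $W\subseteq V$ and $U=\An(W)$.
  A \emph{cap} of $W$ is a terminal class of $U$ that is contained in $W$.
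  The \emph{core} $W^\circ$ is what remains of $W$ after all caps are removed.
  The \emph{blocks} of $W$ are its caps and the singletons of its core.

  If $W\neq\emptyset$ has the blocks $B_1,\dots,B_k$, then its \emph{cell} is the region
  \[
    q_W\coloneqq\bigcap_{j=1}^k\set{X}_{B_j}\setminus\set{X}_{U\setminus W},
    \qquad\text{with value}\qquad
    \set{F}(q_W)=F\big(X_{B_1};\dots;X_{B_k}\mid X_{U\setminus W}\big).
  \]
  The cell is \emph{connected} if $W^\circ\cup\un{\Rf}$ is connected in $\Mor{U}$ for every family $\Rf$ of caps of $W$, including the empty family.
  Otherwise it is \emph{disconnected}.
\end{definition}

\begin{theorem}[Characterization for Mixed Graphs]\label{thm:main}
  Let $\Gr$ be a mixed graph on $[n]$.
  Let $M$ be a commutative, idempotent monoid, $G$ an abelian group, and $F\colon M\to G$ a function with $F(\one)=0$.
  For $X_1,\dots,X_n\in M$, the following are equivalent:
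  \begin{itemize}
    \item $X_1,\dots,X_n$ are $F$-Markov for $\Gr$;
    \item $\set{F}(q_W)=0$ for every disconnected cell $q_W$.
  \end{itemize}
  Moreover, each assignment of values in $G$ to the $2^n-1$ cells comes from exactly one set function $f\colon2^V\to G$ with $f(\emptyset)=0$.
\end{theorem}

For a connected undirected graph, $q_W=\{p_W\}$ for all $W\neq V$, and $q_V$ is connected.
The theorem is then Theorem~\ref{thm:known} with the action and the chain rule deleted from the hypotheses.
Proposition~\ref{pro:undirected} gives this atom form for all undirected graphs.

Call $\Gr$ \emph{acyclic} if no arrow has both of its ends in the same class.
For such graphs, $q_W$ is connected exactly when $W$ is connected in $\Mor{\An(W)}$ (Proposition~\ref{pro:acyclic}).
If in addition there are no lines, then all blocks are singletons, and we obtain the criterion~\eqref{eq:dag}.

\begin{example}\label{exa:table}
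  The table lists the values of all disconnected cells for four graphs, writing $i$ for $X_i$.
  \[
    \begin{array}{l|l}
      \text{graph}&\text{terms that must vanish}\\\hline
      1\to3\leftarrow2,\ \ 3\to4&F(1;2),\ F(1;4\mid23),\ F(2;4\mid13),\ F(1;2;4\mid3)\\
      1\to3-4\leftarrow2&F(1;2),\ F(1;4\mid23),\ F(2;3\mid14)\\
      1\to3\leftrightarrow4\leftarrow2&F(1;2),\ F(1;4\mid2),\ F(2;3\mid1),\ F(1;2;3),\ F(1;2;4)\\
      1\to3\rightleftarrows4\leftarrow2&F(1;2),\ F(1;2;34)
    \end{array}
  \]
  The last row shows the purpose of the caps.
  There, $\{1,2\}$ is the only set $W$ that is disconnected in $\Mor{\An(W)}$, yet both $\emptyset$ and $\{3,4\}$ separate $1$ from $2$.
  The second equation comes from $W=V$, whose cap is $\{3,4\}$ and whose core is disconnected.
\end{example}

Theorem~\ref{thm:main} leaves open whether Shannon entropy satisfies further linear identities on the model.
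Our second result shows that it does not.
Call a family of random variables \emph{linear} if each member is a tuple of $\mathds{F}_2$-linear forms in a common finite set of independent fair bits.
The \emph{entropy function} of a family is $S\mapsto I(X_S)$.

\begin{theorem}[Completeness for Shannon Entropy]\label{thm:complete}
  Let $\Gr$ be a mixed graph on $[n]$.
  \begin{enumerate}
    \item Every Markov function $f\colon2^V\to\Z$ with $f(\emptyset)=0$ is the difference of the entropy functions of two linear families that are $I$-Markov for $\Gr$.
    \item A real linear form in the joint entropies $I(X_S)$, $S\neq\emptyset$, vanishes on all families that are $I$-Markov for $\Gr$ if and only if it is a linear combination of the forms $\set{I}(q_W)$ with $q_W$ disconnected.
  \end{enumerate}
\end{theorem}

\subsection{An Outline of the Remaining Sections}\label{sec:plan}

Section~\ref{sec:separation} collects the graph theory, in particular the reduction of separation to moral graphs.
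Section~\ref{sec:characterization} proves Theorem~\ref{thm:main}.
Its main tool is an explicit basis of set functions that is dual to the cells.
This basis replaces the subset determination property of~\cite{AMRF}, which fails without an action.
Section~\ref{sec:probabilistic} proves Theorem~\ref{thm:complete} by expressing the basis functions of connected cells through entropies, and draws some consequences.
Section~\ref{sec:discussion} lists open questions.

\section{Separation in Mixed Graphs}\label{sec:separation}

From now on, $\Gr$ is a fixed mixed graph on $V$.
We first compare separation with moral graphs, and then simplify Definition~\ref{def:cells} in the acyclic case.

\subsection{Moralization}

\begin{lemma}[Detours]\label{lem:detour}
  Let $\rho$ be a collider of a walk, and assume that $\rho$ avoids $C$ but meets $\An(C)$.
  Then one can insert a closed walk inside $\An(C)$ at a position of $\rho$ such that $\rho$ is replaced by sections that are all open given $C$.
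  The other sections, their types, and the first and last edge of the walk stay the same.
\end{lemma}

\begin{proof}
  Take a shortest forward walk from a position of $\rho$ to $C$.
  Only its final vertex lies in $C$.
  Insert this walk, followed by its reverse.
  If it has only lines, then $\rho$ grows into a collider that meets $C$.
  Otherwise, the section at the turning point is a collider that meets $C$, while every other new section avoids $C$ and has an arrow pointing out of it.
\end{proof}

The next result is classical for directed acyclic graphs~\cite{Lauritzen1990}, for chain graphs~\cite{StudenyBouckaert}, and for graphs without lines~\cite{Richardson2003,ForreMooij}.
We include the standard argument, since we need it for all mixed graphs.

\begin{proposition}\label{pro:moral}
  Let $A,B,C$ be pairwise disjoint and $U=\An(A\cup B\cup C)$.
  Then $C$ separates $A$ from $B$ in $\Gr$ if and only if it does so in $\Mor{U}$.
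\end{proposition}

\begin{proof}
  Suppose a walk from $A$ to $B$ has only open sections.
  Its colliders and end sections meet $A\cup B\cup C$, so they lie in $U$.
  Each other section has an arrow of the walk pointing out of it.
  Following the walk in that direction, we move forward until we reach a collider or an end section.
  Hence the whole walk lies in $U$.
  Now delete all positions in colliders.
  The remaining vertices avoid $C$, and consecutive ones are equal or adjacent in $\Mor{U}$.
  So $C$ does not separate $A$ from $B$ in $\Mor{U}$.

  Conversely, suppose a path from $A$ to $B$ in $\Mor{U}$ avoids $C$.
  Concatenating witnesses gives a walk from $A$ to $B$ inside $U$ whose non-colliders all avoid $C$.
  Among such walks, choose one with the fewest colliders that avoid $C$.
  Assume that $\rho$ is such a collider.
  By Lemma~\ref{lem:detour} and minimality, $\rho$ is disjoint from $\An(C)$.
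  So there is a forward walk from $\rho$ to $A\cup B$, say to $B$, and it avoids $C$.
  Follow the chosen walk from $A$ to $\rho$, and continue along this forward walk.
  From $\rho$ on, all sections are now non-colliders that avoid $C$, which contradicts minimality.
  Thus all sections of the chosen walk are open.
\end{proof}

\subsection{Acyclic Graphs}

\begin{proposition}\label{pro:acyclic}
  If $\Gr$ is acyclic, then a cell $q_W$ is connected if and only if $W$ is connected in $\Mor{\An(W)}$.
\end{proposition}

\begin{proof}
  Let $U=\An(W)$ and $\tau\in\Term(U)$.
  It suffices to show that removing $\tau$ from a connected set leaves a connected set.
  This holds if any two distinct vertices $u,u'\in U\setminus\tau$ that have neighbors $t,t'\in\tau$ in $\Mor{U}$ are adjacent to each other.

  Consider the last edge of a witness from $u$ to $t$.
  It is not an arrow out of $t$, since the head would lie in $\tau$ by maximality, against acyclicity.
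  It is not a line either: the preceding position would then lie in $\tau$ and in no collider, and the latter forces it to be $u$.
  So the edge has an arrowhead at $t$.
  The same holds for $u'$ and $t'$.
  By acyclicity, $t$ and $t'$ are joined by a walk of lines in $\tau$.
  Placing this walk between the two witnesses gives a witness for $u$ and $u'$.
\end{proof}

\section{Characterizing the Global Markov Property}\label{sec:characterization}

In Section~\ref{sec:undirected} we remove the action from the undirected theorem.
Together with moralization, this describes the Markov property by overlapping conditions on the diagrams of all anterior sets.
Section~\ref{sec:expansion} constructs the basis dual to the cells, and Section~\ref{sec:proof} uses it to reduce those conditions to independent ones.
Section~\ref{sec:action} explains what changes when an action is present.

For $U\subseteq V$ and $f\colon2^V\to G$, write $(\pi_Uf)(S)\coloneqq f(S\cap U)$.
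We have $\pi_Uz_Y=z_{Y\cap U}$, so the expansion~\eqref{eq:mobius} of $\pi_Uf$ involves only sets $Y\subseteq U$.

\subsection{Markov Random Fields without an Action}\label{sec:undirected}

For real values, the following proposition is essentially known from the theory of graph associahedra~\cite{Morton2009,Padrol2023}.
The short proof below works in every abelian group.

\begin{proposition}\label{pro:undirected}
  Let $\mathcal{H}$ be an undirected graph on $U\subseteq V$, and let $f\colon2^V\to G$.
  Then~\eqref{eq:markov} holds for all separations of $\mathcal{H}$ if and only if $c_Y(\pi_Uf)=0$ for every $Y\subseteq U$ that is not connected in $\mathcal{H}$.
\end{proposition}

\begin{proof}
  Assume~\eqref{eq:markov}.
  Split a disconnected set $Y$ into nonempty parts $A,B$ with no edge between them, and put $C=U\setminus Y$.
  Then $C$ separates every $A'\subseteq A$ from every $B'\subseteq B$.
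  By~\eqref{eq:mobius},
  \[
    c_Y(\pi_Uf)=\sum_{A'\subseteq A,\ B'\subseteq B}(-1)^{|A'|+|B'|}\big(f(A'\cup C)+f(B'\cup C)-f(C)\big).
  \]
  Each of the three terms is independent of $A'$ or of $B'$, so the sum is zero.

  Conversely, $z_Y$ violates~\eqref{eq:markov} only if $Y$ meets $A$ and $B$ and avoids $C$.
  If $C$ separates $A$ from $B$, then no connected $Y$ does so.
  Hence $\pi_Uf$ satisfies~\eqref{eq:markov}, and it agrees with $f$ on subsets of $U$.
\end{proof}

\begin{corollary}\label{cor:anterior}
  A function $f\colon2^V\to G$ is Markov for $\Gr$ if and only if, for each anterior set $U$, every $Y$ with $c_Y(\pi_Uf)\neq0$ is connected in $\Mor{U}$.
\end{corollary}

\begin{proof}
  By Proposition~\ref{pro:moral}, each separation of $\Gr$ is a separation of some $\Mor{U}$.
  Conversely, a separation $(A,B,C)$ of $\Mor{U}$ persists in the subgraph $\Mor{\An(A\cup B\cup C)}$, so it is a separation of $\Gr$.
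  Now apply Proposition~\ref{pro:undirected} to all moral graphs.
\end{proof}

\subsection{The Cell Expansion}\label{sec:expansion}

Let $W\subseteq V$ and $U=\An(W)$.
Define
\begin{equation}\label{eq:basis}
  e_W\coloneqq z_{W^\circ}\prod_{\tau\in\Term(U)}(1-z_\tau)=\sum_{\Rf\subseteq\Term(U)}(-1)^{|\Rf|}\,z_{W^\circ\cup\bigcup\Rf}.
\end{equation}
Thus $e_W(S)=1$ if $S$ avoids the core of $W$ and meets every terminal class of $U$, and $e_W(S)=0$ otherwise.
For every anterior set $U'$, it follows that
\begin{equation}\label{eq:restriction}
  \pi_{U'}e_W=\ind{\An(W)\subseteq U'}\cdot e_W.
\end{equation}
The core contains no terminal class of $U$.
Also, $U$ and $W^\circ$ determine $W$, since the caps are the terminal classes that are disjoint from $W^\circ$.

Let $\mathcal{B}(W)$ be the family of blocks of $W$, and let $\kappa(W)$ be the number of caps.
For $f\colon2^V\to G$, put
\begin{equation}\label{eq:coordinates}
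  a_W(f)\coloneqq(-1)^{\kappa(W)}\sum_{\mathcal{D}\subseteq\mathcal{B}(W)}(-1)^{|\mathcal{D}|}f\big((U\setminus W)\cup\un{\mathcal{D}}\big).
\end{equation}
We have $e_\emptyset=1$ and $a_\emptyset(f)=f(\emptyset)$.
If $W\neq\emptyset$ and $f$ is the set function of $X_1,\dots,X_n$, then~\eqref{eq:terms} gives
\begin{equation}\label{eq:sign}
  a_W(f)=(-1)^{\kappa(W)+1}\,\set{F}(q_W).
\end{equation}

\begin{theorem}[Cell Expansion]\label{thm:expansion}
  Every $f\colon2^V\to G$ can be written in exactly one way as a combination of the $e_W$ with coefficients in $G$, namely as
  \[
    f=\sum_{W\subseteq V}a_W(f)\,e_W.
  \]
\end{theorem}

\begin{proof}
  We show that $a_W(e_{W'})=\ind{W=W'}$ over $\Z$.
  Then the two $2^n\times2^n$ integer matrices given by~\eqref{eq:basis} and~\eqref{eq:coordinates} are inverse to each other, and the claim follows for every $G$.
  Let $U=\An(W)$ and $U'=\An(W')$.

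  If $U'\not\subseteq U$, then $e_{W'}$ vanishes on all subsets of $U$ by~\eqref{eq:restriction}, so $a_W(e_{W'})=0$.

  If $U'\subsetneq U$, then some terminal class of $U$ is disjoint from $U'$.
  This class meets $W$, so it contains a block of $W$.
  Since $e_{W'}(S)$ depends only on $S\cap U'$, the terms of~\eqref{eq:coordinates} with and without this block cancel.

  Let $U'=U$.
  A terminal class that is not a cap of $W$ meets $U\setminus W$.
  Hence the argument in~\eqref{eq:coordinates} meets all terminal classes exactly when $\mathcal{D}$ contains all caps of $W$.
  Only these terms survive, and so
  \[
    a_W(e_{W'})=\sum_{T\subseteq W^\circ}(-1)^{|T|}\,\ind{W'^\circ\subseteq W^\circ\setminus T}=\ind{W'^\circ=W^\circ}=\ind{W'=W}.\qedhere
  \]
\end{proof}

\subsection{Proof of the Characterization}\label{sec:proof}

\begin{lemma}\label{lem:basis_markov}
  Let $q_W$ be connected and $U=\An(W)$.
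  Then $W^\circ\cup\un{\Rf}$ is connected in $\Mor{U}$ for every $\Rf\subseteq\Term(U)$, and $e_W$ is Markov for $\Gr$.
\end{lemma}

\begin{proof}
  The union of $W^\circ$ and the caps in $\Rf$ is connected by definition.
  Every other member of $\Rf$ meets $W^\circ$ and is connected by (M2).
  This proves the first claim.
  By~\eqref{eq:restriction}, for anterior $U'$ the function $\pi_{U'}e_W$ is zero unless $U\subseteq U'$.
  In that case it equals $e_W$, and all sets that occur in~\eqref{eq:basis} are connected in $\Mor{U'}$ by (M1).
  So Corollary~\ref{cor:anterior} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $f$ be the set function of $X_1,\dots,X_n$, so that $a_\emptyset(f)=0$.
  The final claim of the theorem follows from Theorem~\ref{thm:expansion} and~\eqref{eq:sign}.
  If all disconnected cells vanish, then $f$ is a combination of functions $e_W$ with $q_W$ connected.
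  It is then Markov by Lemma~\ref{lem:basis_markov}.

  Now assume that $f$ is Markov and that $a_W(f)\neq0$.
  We must show that $q_W$ is connected.
  Put $U=\An(W)$ and
  \[
    g\coloneqq\sum_{\Rf\subseteq\Term(U)}(-1)^{|\Rf|}\,\pi_{U\setminus\bigcup\Rf}\,f,
    \qquad
    \mathcal{S}\coloneqq\{Y\subseteq U\mid c_Y(g)\neq0\}.
  \]
  All sets $U\setminus\un{\Rf}$ are anterior.
  By Corollary~\ref{cor:anterior} and (M1), every member of $\mathcal{S}$ is therefore connected in $\Mor{U}$.

  Insert the cell expansion of $f$ into the definition of $g$, and use~\eqref{eq:restriction}.
  A function $e_{W'}$ survives in the term of $\Rf$ exactly when $\An(W')\subseteq U$ and all members of $\Rf$ are disjoint from $\An(W')$.
  The signs then cancel unless $\An(W')=U$.
  Hence
  \begin{equation}\label{eq:layer}
    g=\sum_{W'\colon\An(W')=U}a_{W'}(f)\,e_{W'}.
  \end{equation}
  This has two consequences.

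  \emph{(a) The core $W^\circ$ belongs to $\mathcal{S}$.}
  In the sum~\eqref{eq:basis}, only $\Rf=\emptyset$ gives a set that contains no terminal class of $U$.
  The sets $W'$ in~\eqref{eq:layer} have distinct cores.
  Therefore $c_{W^\circ}(g)=a_W(f)\neq0$.

  \emph{(b) If $Y\in\mathcal{S}$ is disjoint from $\tau\in\Term(U)$, then $Y\cup T\in\mathcal{S}$ for some nonempty $T\subseteq\tau$.}
  By~\eqref{eq:layer} and~\eqref{eq:restriction}, we have $\pi_{U\setminus\tau}\,g=0$.
  Comparing the coefficients of $z_Y$ gives
  \[
    \sum_{T\subseteq\tau}c_{Y\cup T}(g)=0.
  \]
  The term for $T=\emptyset$ is nonzero, so another term is nonzero as well.

  Finally, let $\Rf$ be any family of caps of $W$.
  Start from $W^\circ\in\mathcal{S}$ and apply (b) once for each member of $\Rf$.
  We obtain a connected set $Y$ with $W^\circ\subseteq Y\subseteq W^\circ\cup\un{\Rf}$ that meets every member of $\Rf$.
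  By (M2), the set $Y\cup\un{\Rf}=W^\circ\cup\un{\Rf}$ is connected too.
  Thus $q_W$ is connected.
\end{proof}

\begin{remark}
  For $F$-Markov elements, the proof expresses every joint value through connected cells:
  \[
    F(X_S)=\sum_{q_W\text{ connected}}(-1)^{\kappa(W)+1}\,e_W(S)\,\set{F}(q_W).
  \]
  For $S=V$, only sets with empty core contribute.
  In an acyclic graph without lines, these sets are known as heads.
  For maximal ancestral graphs, this special case corresponds to the inclusion-exclusion formula of Hu and Evans~\cite{HuEvans}, with the tail of each head enlarged to all of its proper ancestors; see also~\cite{Andrews2022}.
\end{remark}

\begin{remark}
  The question in~\cite[Section 6.2]{AMRF} about functions without an action is posed for the case where the independence relation is a separoid.
  Theorem~\ref{thm:main} does not need this assumption, which can indeed fail.
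  Let $n=3$, $\set{F}(p_{12})=1$, and $\set{F}(p_{13})=-1$, and let all other atoms vanish.
  Then $F(X_1;X_2X_3)=0$ but $F(X_1;X_2)=1$, which violates the decomposition axiom.
\end{remark}

\subsection{Bayesian Networks in the Presence of an Action}\label{sec:action}

Suppose that $F$ satisfies the chain rule for an additive action.
Subset determination~\cite[Theorem 4.1]{AMRF} then says that if $\set{F}$ vanishes on a region, it vanishes on each atom of that region.
This makes Bayesian networks degenerate.
Call $v\in Y$ a \emph{source} of $Y$ if $v$ has no parent in $Y$.

\begin{proposition}\label{pro:action}
  Let $\Gr$ be a directed acyclic graph, and let $F$ satisfy the chain rule for an additive action of $M$ on $G$.
  Then $X_1,\dots,X_n$ are $F$-Markov for $\Gr$ if and only if $\set{F}(p_Y)=0$ for every $Y$ with at least two sources.
\end{proposition}

\begin{proof}
  By~\eqref{eq:hu} and subset determination, the Markov property says that $\set{F}(p_Y)=0$ whenever $Y$ meets $A$ and $B$ and avoids $C$ for some separation $(A,B,C)$.
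  If $Y$ has a single source, then any two of its vertices are joined by a walk in $Y$ without colliders, so there is no such separation.
  Now let $u\neq v$ be sources of $Y$, named such that $v\not\preceq u$.
  Then $v$ has no child in $U=\An(\{u,v\})$, so its neighbors in $\Mor{U}$ are its parents.
  These avoid $Y$, and they separate $u$ from $v$ by Proposition~\ref{pro:moral}.
\end{proof}

For $1\to3\leftarrow2$, an action therefore forces $F(X_1;X_2\mid X_3)=0$, which fails for typical distributions in the model.
This is why we lift the two restrictions of Theorem~\ref{thm:known} together.

\section{Probabilistic Graphical Models}\label{sec:probabilistic}

Let $\Gamma$ be the additive group generated by the entropy functions of the linear families that are $I$-Markov for $\Gr$.
Our aim is to show that $e_W\in\Gamma$ for every connected cell.
The functions $e_W$ are in general not entropy functions themselves, so we pass through functions that record whether a walk is open.
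Section~\ref{sec:walks} relates these functions to entropies, and Section~\ref{sec:cells_walks} relates them to cells.
Section~\ref{sec:completeness} completes the proof, and Section~\ref{sec:other} treats other information functions.

\subsection{Walks and Linear Families}\label{sec:walks}

Let $\omega$ be a walk with sections $\rho_0,\dots,\rho_k$.
In subscripts, we identify a section with its vertex set.
Put $\phi_l=1-z_{\rho_l}$ if $\rho_l$ is a collider, and $\phi_l=z_{\rho_l}$ otherwise.
Thus $\phi_l(S)$ indicates whether $\rho_l$ is open given $S$.
Define
\[
  m_\omega\coloneqq\prod_{l=0}^{k}\phi_l,\qquad\iota_\omega\coloneqq\prod_{l=1}^{k-1}\phi_l.
\]
Let $\Lambda$ be the additive group generated by the constant function $1$ and all $m_\omega$.
Each class $\tau$ is the vertex set of a forward walk, and a forward walk has no colliders.
Hence $z_\tau\in\Lambda$.

\begin{lemma}\label{lem:walk_markov}
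  Every element of $\Lambda$ is Markov for $\Gr$.
\end{lemma}

\begin{proof}
  Let $C$ separate $A$ from $B$.
  It suffices to check~\eqref{eq:markov} for $m_\omega$.
  If a non-collider of $\omega$ meets $C$, then all four values are zero.
  Otherwise, each section that meets $C$ contributes the factor $1$ to all four values.
  Call the other sections free.
  If $A$ meets no free section, then adding $A$ to $C$ or to $B\cup C$ does not change the value, and~\eqref{eq:markov} holds.
  The same applies to $B$.

  In the remaining case, choose a position in $A$ and a position in $B$, both in free sections, as close together along $\omega$ as possible.
  The subwalk between them has end sections that avoid $C$.
  By separation, one of its inner sections is not open given $C$.
  This is a section of $\omega$ of the same type, so it must be a free collider.
  By the choice of the two positions, it also avoids $A\cup B$.
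  Hence all four values are zero.
\end{proof}

The next proof places parity checks along a walk.
This device goes back to completeness proofs for separation criteria~\cite{GeigerPearl,StudenyBouckaert}, and matroids are attached to walks in a similar way in~\cite{Mohammadi2018}.

\begin{lemma}\label{lem:walk_entropy}
  Every $\iota_\omega$ lies in $\Lambda$.
  Every $f\in\Lambda$ with $f(\emptyset)=0$ lies in $\Gamma$.
\end{lemma}

\begin{proof}
  Let $\Lambda_k$ be generated by $1$ and by the $m_\omega$ of walks with at most $k$ sections, so that $\Lambda_0=\Z$.
  Let $\omega$ have the sections $\rho_0,\dots,\rho_k$, and write $\omega[a,b]$ for the subwalk formed by $\rho_a,\dots,\rho_b$.
  A \emph{variant} of $m_\omega$ is obtained by replacing the factor $z_\rho$ by $1-z_\rho$ for some set of end sections $\rho$.
  Two variants that differ at one end add up to a variant for the walk with that end section removed, or to $1$ if $k=0$.
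  By induction on $k$, every variant is therefore congruent to $\pm m_\omega$ modulo $\Lambda_k$.
  The function $\iota_\omega$ is $1$ or a variant of $m_{\omega[1,k-1]}$, which proves the first claim.

  Let $\psi_\omega$ be the variant in which all end factors are replaced.
  Suppose that $\omega$ has $r$ colliders, and take independent fair bits $\xi_0,\dots,\xi_r$.
  Label the $j$-th collider by $\xi_{j-1}+\xi_j$.
  Label each non-collider that is preceded by exactly $j$ colliders by $\xi_j$.
  Let $X_v$ be the tuple of the labels of all sections that contain $v$.
  We claim that the entropy function of this linear family is
  \begin{equation}\label{eq:rank}
    h_\omega=\sum_{l=0}^k\psi_{\omega[l,l]}-\sum_{\substack{a<b\\\rho_a,\rho_b\text{ non-colliders}}}\psi_{\omega[a,b]}.
  \end{equation}

  Fix $S$, and say that a section is \emph{hit} if it meets $S$.
  Then $h_\omega(S)$ is the rank of the labels of the hit sections.
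  The colliders that are not hit cut $\omega$ into pieces, and different pieces use disjoint sets of bits.
  Consider a piece with $t$ colliders and $s$ hit non-colliders.
  Its collider labels span the forms of even weight in $t+1$ bits.
  So its rank is $t$ if $s=0$ and $t+1$ otherwise, which equals $t+s-\max(s-1,0)$.
  Here $t+s$ is the number of hit sections in the piece, and $\max(s-1,0)$ is the number of pairs of consecutive hit non-colliders in it.
  Summed over all pieces, these are the values at $S$ of the two sums in~\eqref{eq:rank}.

  By~\eqref{eq:rank}, $h_\omega$ lies in $\Lambda$.
  The family is thus $I$-Markov by Lemma~\ref{lem:walk_markov}, and $h_\omega\in\Gamma$.
  Since $\rho_0$ and $\rho_k$ are non-colliders, \eqref{eq:rank} also gives $h_\omega\equiv\pm\psi_\omega\equiv\pm m_\omega$ modulo $\Lambda_k$.
  Induction on $k$ yields $\Lambda\subseteq\Z+\Gamma$.
  Evaluating at $\emptyset$ proves the second claim.
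\end{proof}

\subsection{From Walks to Connected Cells}\label{sec:cells_walks}

\begin{proposition}\label{pro:cells_walks}
  If $q_W$ is connected and $W^\circ\neq\emptyset$, then $e_W\in\Lambda$.
\end{proposition}

\begin{proof}
  Let $U=\An(W)$.
  By Lemma~\ref{lem:basis_markov}, the sets $W^\circ$ and $W^\circ\cup\tau$ for $\tau\in\Term(U)$ are connected in $\Mor{U}$.

  Suppose first that there is no edge $v\to w$ or $v\leftrightarrow w$ with $v\in W^\circ$ and $w\in U$.
  Then every witness that starts in $W^\circ$ is a single edge.
  So each neighbor $u$ of a vertex $v\in W^\circ$ in $\Mor{U}$ satisfies $u-v$ or $u\to v$, and only the line is possible if $u\in W^\circ$.
  Hence $W^\circ$ is the vertex set of a walk of lines, and it lies in a single class $\tau_0$.
  Each terminal class $\tau$ meets $W^\circ$ or contains a neighbor of it.
  Therefore $\tau\preceq\tau_0$, and $\tau=\tau_0$ by maximality.
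  We obtain $e_W=z_{W^\circ}-z_{\tau_0}\in\Lambda$.

  Otherwise, fix an edge $\varepsilon$ between some $v\in W^\circ$ and some $w\in U$ that has an arrowhead at $w$.
  Call a traversal of $\varepsilon$ \emph{inward} if it goes from $w$ to $v$, and \emph{outward} otherwise.
  A \emph{round} is a walk whose first and last steps are both inward; the walk with a single inward step is allowed.
  Identifying the last step of one round with the first step of another gives a round, and this multiplies the functions $\iota$.
  So the integer span of the functions $\iota_\omega$ of rounds is a ring that contains $1$.
  By Lemma~\ref{lem:walk_entropy}, this ring lies in $\Lambda$.

  Write $S\sim S'$ if $\iota_\omega(S)=\iota_\omega(S')$ for all rounds $\omega$.
  The indicator of an equivalence class of $\sim$ is a finite product of factors $\iota_\omega$ and $1-\iota_\omega$, so it lies in this ring.
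  It therefore suffices to show that $e_W(S)=1$ and $S\sim S'$ imply $e_W(S')=1$.
  Fix such $S$ and $S'$.
  Then $S\cap W^\circ=\emptyset$ and $U\subseteq\An(S)$.
  In particular, Lemma~\ref{lem:detour} applies to every collider in $U$ that avoids $S$.

  \emph{Step 1.
  Call a walk an excursion if its first step is inward and its last step is outward.
  Then $\iota_\alpha(S)=\iota_\alpha(S')$ for every excursion $\alpha$.}

  The walk $v,w,v$ along $\varepsilon$ has one inner section, which is a collider.
  The walk $w,v,w$ along $\varepsilon$ has one inner section, which avoids $S$.
  Inserting detours where needed, we turn the first walk into a walk $\beta$ and the second into an excursion $\alpha_0$, with $\iota_\beta(S)=\iota_{\alpha_0}(S)=1$.
  For any excursion $\alpha$, identify its last step with the first step of $\beta$.
  This gives a round whose function is $\iota_\alpha\iota_\beta$.
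  Taking $\alpha=\alpha_0$ shows that $\iota_\beta(S')=1$, and the claim follows for all $\alpha$.

  \emph{Step 2.
  Call a walk $\gamma$ a probe if its first step is inward, $\iota_\gamma(S)=1$, and no position of its last section, except possibly the final one, lies in $S$.
  Then the final vertex of a probe lies in both of $S,S'$ or in neither.}

  Let $\gamma$ be a shortest counterexample, and let $\rho$ be its last section.
  We obtain a shorter probe by stopping $\gamma$ at any of the following:
  \begin{itemize}
    \item a position of an inner non-collider;
    \item the first position that lies in $S$ within a given collider;
    \item a position of $\rho$ other than the final one.
  \end{itemize}
  By minimality, $S$ and $S'$ agree at all these positions.
  Hence $\iota_\gamma(S')=1$, and exactly one of $S,S'$ meets $\rho$.
  Let $\alpha$ be $\gamma$ followed by its reverse.
  This is an excursion, and $\iota_\alpha$ equals $\iota_\gamma z_\rho$ or $\iota_\gamma(1-z_\rho)$.
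  In both cases $\iota_\alpha(S)\neq\iota_\alpha(S')$, contradicting Step~1.

  \emph{Step 3. We have $e_W(S')=1$.}

  Consider a path in $\Mor{U}$ from $v$ to some vertex $u$ on which all vertices other than $u$ avoid $S$.
  Concatenate witnesses for its edges, and put an inward step in front.
  On the resulting walk, every position in $S$, apart from the first and last positions of the walk, lies in a collider.
  Detours turn this walk into a probe that ends at $u$.
  By Step~2, $u\in S$ if and only if $u\in S'$.

  The set $W^\circ$ is connected, contains $v$, and avoids $S$.
  So it avoids $S'$ as well.
  For $\tau\in\Term(U)$, take a shortest path from $v$ to $S$ inside the connected set $W^\circ\cup\tau$.
  It ends at a vertex of $\tau\cap S$, and this vertex also lies in $S'$.
  Thus $S'$ avoids the core and meets every terminal class, as required.
\end{proof}

\subsection{Completeness and Dimension}\label{sec:completeness}

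\begin{proof}[Proof of Theorem~\ref{thm:complete}]
  Let $q_W$ be connected.
  We first show that $e_W\in\Gamma$.
  Since $e_W(\emptyset)=0$, the case $W^\circ\neq\emptyset$ follows from Proposition~\ref{pro:cells_walks} and Lemma~\ref{lem:walk_entropy}.

  Let $W^\circ=\emptyset$, with caps $\tau_1,\dots,\tau_k$, so that $e_W=\prod_{l}(1-z_{\tau_l})$.
  Choose bits $\xi_1,\dots,\xi_k$ uniformly subject to $\xi_1+\dots+\xi_k=0$.
  Put $X_v=\xi_l$ for $v\in\tau_l$, and let all other $X_v$ be constant.
  This linear family has the entropy function
  \[
    h=\sum_{l=1}^k(1-z_{\tau_l})-e_W.
  \]
  By Lemmas~\ref{lem:walk_markov} and~\ref{lem:basis_markov}, $h$ is Markov, so $h\in\Gamma$.
  Each $1-z_{\tau_l}$ lies in $\Gamma$ by Lemma~\ref{lem:walk_entropy}.
  Hence $e_W\in\Gamma$.

  By Theorems~\ref{thm:main} and~\ref{thm:expansion}, an integer-valued Markov function with $f(\emptyset)=0$ is an integer combination of these $e_W$, so it lies in $\Gamma$.
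  Joining independent linear families vertex by vertex adds their entropy functions, and hence preserves the Markov property.
  Collecting the positive and the negative terms proves part~1.

  For part~2, Theorem~\ref{thm:expansion} writes any linear form $\lambda$ as $\sum_{W\neq\emptyset}\lambda(e_W)\,a_W$.
  If $\lambda$ vanishes on all $I$-Markov families, then it vanishes on $\Gamma$.
  So only disconnected cells occur in this sum.
  The converse follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:dimension}
  Let $N$ be the number of connected cells of $\Gr$.
  \begin{enumerate}
    \item The entropy functions of the $I$-Markov families span a real vector space of dimension $N$.
    \item The cone of real submodular Markov functions with $f(\emptyset)=0$ has dimension $N$.
    \item Any system of linear equations in the values $F(X_S)$ that characterizes the Markov property for all normalized real-valued $F$ has at least $2^n-1-N$ members.
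      Theorem~\ref{thm:main} attains this bound.
  \end{enumerate}
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:main}, the real Markov functions with $f(\emptyset)=0$ form a space of dimension $N$, which gives part~3.
  By Theorem~\ref{thm:complete}, this space is spanned by entropy functions, and these are submodular.
\end{proof}

For a directed acyclic graph, the cone in part~2 is the deformation cone of the DAG associahedron, translations included; see~\cite[Lemma 2.3 and Theorem 3.2]{Mohammadi2018}.
For the first graph of Example~\ref{exa:table}, its dimension is $15-4=11$.
For undirected graphs, we recover the known count for graph associahedra~\cite{Padrol2023}.

\subsection{Divergences and Approximate Independence}\label{sec:other}

In~\cite{AMRF}, Kullback-Leibler divergence is handled by restricting it to families of distributions that are stable under conditioning, a property that Bayesian networks generally lack.
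Without an action, no such restriction is needed.

\begin{corollary}\label{cor:kl}
  Let the random variables $X_1,\dots,X_n$ have the global Markov property for a mixed graph $\Gr$ under both $P$ and $Q$, where $P\ll Q$.
  Then all disconnected cells vanish in the cross-entropy diagram and in the Kullback-Leibler diagram of the pair $(P,Q)$.
\end{corollary}

\begin{proof}
  For each outcome $x$ with $Q(x)>0$, the function $S\mapsto-\log Q(x_S)$ is Markov, by the definition of conditional independence.
  Averaging over $x$ with respect to $P$ shows that cross-entropy is Markov.
  Subtracting the entropy function of $P$ gives the divergence.
  Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
  For real-valued $F$, the forms $F(X_A;X_B\mid X_C)$ of the separations and the forms $\set{F}(q_W)$ of the disconnected cells have the same common kernel.
  So each family spans the other, and their largest absolute values agree up to a factor that depends only on $n$.
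  This applies to the Kolmogorov complexity of tuples of strings, normalized by subtracting its value on the empty tuple.
  For fixed $n$, all separation terms are $O(\delta)$ if and only if all disconnected cells are $O(\delta)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Major Findings: Cells, Independence, and Completeness}

The principle that disconnected regions vanish requires neither a monoid action nor an undirected graph.
For a mixed graph, the region of a vertex set $W$ is formed inside the diagram of $\An(W)$, with the caps of $W$ merged into single variables.
These cells are free coordinates, and the global Markov property sets exactly the disconnected ones to zero (Theorem~\ref{thm:main}).
The remaining cells obey no linear identity, even for the Shannon entropy of linear families (Theorem~\ref{thm:complete}).
Hence the same real linear identities hold on a graphical model for Shannon entropy, for submodular functions, and for arbitrary real-valued functions.

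\subsection{Possible Extensions and Open Questions}

\subsubsection*{Other Separation Criteria}

The framework of~\cite{LauritzenSadeghi} has a fourth kind of edge, the dotted line, which encodes AMP chain graphs.
Our results do not cover it, since Proposition~\ref{pro:moral} takes a different form there.
We do not know whether these models have a comparable system of cells.

\subsubsection*{Inequalities and Fixed Alphabets}

We determined the linear span of the entropy vectors of a model, but not the inequalities that hold within it.
Also, Theorem~\ref{thm:complete} lets the finite value spaces grow with the graph.
It would be interesting to know whether binary variables already span the same space.

\subsubsection*{Counting Cells}

The number of disconnected cells can be exponential in $n$, as it already is for the graph without edges.
By Corollary~\ref{cor:dimension}, this cannot be avoided for general $F$.
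The corollary also shows that graphs with the same separations have equally many connected cells, although their cells may be different regions.
An explicit change of coordinates between such graphs would be useful.

\subsection*{Conclusion}

Information diagrams characterize the global Markov property of every graph with lines, arrows, and arcs, for every normalized information function with values in an abelian group.
For Shannon entropy, the characterization gives a basis of all linear identities of the model.

\end{document}
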